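\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\bL}{\bar{\mathcal L}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\title{On the Discernibility of Topology Changes in Directed Networks\\ of Identical LTI Agents: An Exact Index Condition}
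\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies when a change of the Laplacian in a network of identical, diffusively coupled linear time-invariant agents is revealed by every non-synchronized initial state. Fattore and Valcher proved that this property, called discernibility modulo synchronization, is equivalent to the dynamical discernibility of the underlying consensus model, provided that the graph is undirected and connected and the agents satisfy a spectral hypothesis. We give an exact criterion that needs neither restriction. For arbitrary directed graphs, including those with non-diagonalizable Laplacians, and arbitrary agent and coupling matrices $(A,B)$, the property holds if and only if the change is dynamically discernible and $\nu\le\eps$. Here $\nu$ is an observability index that depends only on the two Laplacians, and $\eps$ is a Kronecker minimal index that depends only on $(A,B)$. We also determine a basis and the dimension of the indiscernible subspace on every time horizon. For agents without network-invariant modes, we show that the worst-case detection time is $\nu/\rho$ up to an error independent of the network, where $\rho$ is read from the irreducible factors of $\det(zI-A+sB)$. Finally, we extend the criterion to partial measurements of the form $S\otimes C$ with $\ker C\subseteq\ker B$.
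\end{abstract}

\section{Introduction}

Multi-agent systems (MASs) perform tasks such as formation keeping, estimation and synchronization by exchanging data over a communication graph. A failed or compromised link changes the Laplacian of this graph, and may defeat the task even though every agent works correctly. Before designing a detector, one must know whether the change leaves a trace in the trajectories, and how long one may have to wait for it.

For networks of identical linear time-invariant (LTI) agents, with state matrix $A$ and coupling matrix $B$, this question was studied in \cite{BT}. There a state is called indiscernible if it generates the same trajectory in the nominal and in the modified network, and such states are related to the common eigenpairs of the two Laplacians. An example in \cite{RX} shows that this reduction can fail. The remedy proposed there is to assume that the matrices $A-\lambda B$ have disjoint spectra for distinct Laplacian eigenvalues $\lambda$. Networks of differential-algebraic equations are considered in \cite{PTT}.

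In \cite{Hao23}, necessary and sufficient conditions are obtained for directed networks. They involve generalized eigenvectors that depend on both the network and the agents. Partial measurements are treated in \cite{Hao24} and, for scalar agents, in \cite{Fan}.

Similar issues arise in the controllability of networks, for which general necessary and sufficient conditions can be found in \cite{FH,TT}. The closest work in that area is \cite{XR}, which introduces the \emph{network-invariant modes}, namely the eigenvalues shared by all the matrices $A-\lambda B$, $\lambda\in\C$. For diagonalizable network matrices, it shows that these modes prevent controllability unless a sufficient fraction of the agents is actuated, whereas other repeated eigenvalues are harmless.

Our starting point is the recent paper by Fattore and Valcher \cite{FV}. Since synchronized states are always indiscernible, they define \emph{discernibility modulo synchronization} for a MAS, and \emph{dynamical discernibility} for the elementary consensus model. They characterize the former by the observability of a pair of order $(N-1)n$, where $N$ is the number of agents and $n$ is their dimension \cite[Theorem 17]{FV}. Their main simplification \cite[Theorem 21]{FV} states that the two notions coincide if the graph is undirected and connected and $(A,B)$ satisfies a spectral hypothesis. They note that this extends to diagonalizable Laplacians, and leave the non-diagonalizable case open. When the spectral hypothesis fails, they obtain a simplified characterization only for a single-edge change with $N\ge n+2$.

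The exact discernibility tests recalled above mix the network with the agents, while the tests that separate the two need additional assumptions. In this article we show that an exact separation always holds. We associate integers $\nu=\nu_1\ge\dots\ge\nu_m$ with the topology change, and integers $\eps=\eps_1\le\dots\le\eps_d$ with the pair $(A,B)$, setting $\eps=\infty$ if $d=0$. For arbitrary directed graphs and arbitrary $(A,B)$, we prove that
\[
\text{discernibility modulo synchronization}\iff \text{dynamical discernibility and }\nu\le\eps .
\]
The spectral hypothesis of \cite{FV} turns out to be the case $\eps=\infty$. Hence the criterion settles the open non-diagonalizable case, and it also covers all the agents that the hypothesis excludes. It follows from a description of the whole indiscernible subspace, whose dimension is
\[
n\dim\cN+\sum_{i=1}^{d}\sum_{j=1}^m\max\{\nu_j-\eps_i,0\},
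\]
where $\cN$ is the indiscernible subspace of the consensus model. The same description holds on finite horizons. It gives the exact worst-case detection time and, when $\eps=\infty$, the rate at which this time grows with $\nu$. We also obtain an exact criterion under partial measurements, which are another direction proposed in \cite{FV}, provided that the sensors are identical and measure at least the variables entering the coupling.

The tools are classical: Brunovsk\'y's chains \cite{Br}, Kronecker's minimal indices \cite{Ga}, and Forney's reduced and dual polynomial bases \cite{Fo}. The point is to use them in place of the Jordan form of the Laplacian. To the best of our knowledge, the resulting criterion, dimension formula and detection-time estimate are new.

Section~\ref{sec.net} introduces the indices of a topology change. Section~\ref{sec.mas} introduces those of the agents, proves the main results and applies them to localized changes. Section~\ref{sec.time} deals with the detection time and Section~\ref{sec.out} with partial measurements. Section~\ref{sec.concl} draws the conclusions, and the Appendix contains three technical lemmas.

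\medskip
\noindent\textbf{Notation.} $\Z_+$ is the set of nonnegative integers, $[h,k]:=\{h,\dots,k\}$ and $(a)_+:=\max\{a,0\}$. We write $\one_N$ for the all-one vector, $\e_i$ for the canonical vectors, $\sigma(\cdot)$ for the spectrum and $\col(\cdot)$ for vertical stacking. If $\mathcal X$ is a subspace, $\mathcal X\otimes\R^n$ is the span of the vectors $v\otimes w$ with $v\in\mathcal X$, $w\in\R^n$. The degree of a polynomial vector $p=\sum_a p^{(a)}s^a$ is the largest degree of its entries, and $\deg 0:=-\infty$. For a matrix pair $(F,S)$ and $t\in\Z_+\cup\{\infty\}$ we set
\[
X_t(F,S):=\bigcap_{0\le k<t}\ker (SF^k).
\]
Thus $X_0$ is the whole space and $X^{no}:=X_\infty$ is the unobservable subspace. A directed graph on $[1,N]$ has weights $w_{ij}\ge0$, $i\neq j$, and contains the edge $(j,i)$, from $j$ to $i$, if $w_{ij}>0$. Its Laplacian $\cL$ is defined by $[\cL v]_i=\sum_{j\ne i} w_{ij}(v_i-v_j)$.

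\section{The indices of a topology change in a consensus model}\label{sec.net}

A \emph{topology change} $\cL\to\bL$ is a pair of distinct Laplacians of directed graphs on the same $N$ nodes. We make no connectivity assumption, and we set $\Delta:=\cL-\bL$.

For any two square matrices $F,\bar F$ of the same size, induction on $k$ gives
\begin{equation}\label{eq.diff}
F^kv=\bar F^kv\ \text{ for all integers }0\le k\le t\quad\iff\quad v\in X_t(F,F-\bar F).
\end{equation}
So the states that generate the same trajectory in the consensus models $\dot x=-\cL x$ and $\dot x=-\bL x$ form the subspace
\[
\cN:=X^{no}(\cL,\Delta)\supseteq\spn(\one_N).
\]

\begin{definition}[\cite{FV}]
The change $\cL\to\bL$ is \emph{dynamically discernible} if $\cN=\spn(\one_N)$.
\end{definition}

We now recall the observability indices of a pair $(F,S)$, with $F\in\R^{K\times K}$ and $S\ne0$, that need not be observable. Write $X_k=X_k(F,S)$ and, for $k\ge1$, set
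\[
Y_k:=SF^{k-1}X_{k-1},\qquad r_k:=\dim Y_k=\dim X_{k-1}-\dim X_k .
\]
Since $FX_k\subseteq X_{k-1}$, we have $Y_{k+1}\subseteq Y_k$. Moreover $r_1=m:=\rank S$. The \emph{observability indices} are
\[
\nu_j:=\max\{k: r_k\ge j\},\qquad j\in[1,m].
\]
They satisfy $\nu_1\ge\dots\ge\nu_m\ge1$ and $\sum_j\nu_j=K-\dim X^{no}$, and $\nu_1$ is the least $t$ such that $X_t=X^{no}$. The next lemma is a version of Brunovsk\'y's form \cite{Br}.

\begin{lemma}\label{lem.chain}
There exist $v_1,\dots,v_m\in\R^K$ such that:
\begin{itemize}
\item[i)] $SF^av_j=0$ for $0\le a<\nu_j-1$;
\item[ii)] the vectors $y_j:=SF^{\nu_j-1}v_j$, $j\in[1,m]$, are linearly independent;
\item[iii)] the vectors $F^av_j$, $j\in[1,m]$, $0\le a<\nu_j$, are a basis of a complement of $X^{no}(F,S)$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose a basis $y_1,\dots,y_m$ of $Y_1$ whose first $r_k$ elements span $Y_k$, for every $k$. Since $y_j\in Y_{\nu_j}$, there is $v_j\in X_{\nu_j-1}$ with $SF^{\nu_j-1}v_j=y_j$. This gives i) and ii). For each $k\ge1$, the vectors $F^{\nu_j-k}v_j$, $j\in[1,r_k]$, belong to $X_{k-1}$, and $SF^{k-1}$ maps them to a basis of $Y_k$. Hence they are a basis of $X_{k-1}$ modulo $X_k$. Collecting them for $k\in[1,\nu_1]$ gives iii).
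\end{proof}

\begin{definition}
The \emph{indices of the change} $\cL\to\bL$ are the observability indices $\nu_1,\dots,\nu_m$ of $(\cL,\Delta)$, where $m=\rank\Delta$. We set $\nu:=\nu_1$.
\end{definition}

\begin{proposition}\label{prop.nu}
Let $\cL\to\bL$ be dynamically discernible. Then:
\begin{itemize}
\item[i)] $(N-1)/\rank\Delta\le\nu\le N-1$. In particular, $\nu=N-1$ if a single directed or undirected edge is added, removed or reweighted.
\item[ii)] From every node, the nominal graph contains a directed path with at most $\nu-1$ edges to some node $c$ such that $\Delta\e_c\ne0$.
\end{itemize}
\end{proposition}
\begin{proof}
i) The $m$ indices add up to $N-1$. For a single edge, $\Delta$ is a multiple of $\e_i(\e_i-\e_j)^\top$ or of $(\e_i-\e_j)(\e_i-\e_j)^\top$, so $m=1$.

ii) Since $\e_i\notin\cN=X_\nu(\cL,\Delta)$, we have $\Delta\cL^k\e_i\ne0$ for some $k\le\nu-1$. Hence $[\cL^k]_{ci}\ne0$ for some $c$ with $\Delta\e_c\neq0$, and there is a path from $i$ to $c$ with at most $k$ edges.
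\end{proof}

\begin{example}\label{ex.path}
(a) Consider the directed path $N\to N-1\to\dots\to1$ with unit weights. Its Laplacian has a Jordan block of size $N-1$. Remove or reweight the edges $(i+1,i)$ for $i\in\mathcal R=\{i_1<\dots<i_m\}\subseteq[1,N-1]$. Put $\omega_i:=v_i-v_{i+1}$ for $i<N$, and $\omega_i:=0$ for $i\ge N$. The matrix $I-\cL$ replaces $\omega_i$ by $\omega_{i+1}$, and $\Delta v=0$ means that $\omega_i=0$ for $i\in\mathcal R$. Therefore
\[
X_t(\cL,\Delta)=X_t(I-\cL,\Delta)=\{v:\ \omega_{i+a}=0\ \text{ for } i\in\mathcal R,\ 0\le a<t\}.
\]
The change is dynamically discernible if and only if $1\in\mathcal R$. Its indices are the gaps $i_2-i_1,\dots,i_m-i_{m-1},N-i_m$, in nonincreasing order.

(b) Consider the undirected path with unit weights, and give the edge between nodes $1$ and $2$ a different positive weight. Suppose that $v_1=\dots=v_k$ for every $v\in\cN$, where $2\le k<N$. This is true for $k=2$. Since $\cL v\in\cN$, we get $v_k-v_{k+1}=[\cL v]_k=[\cL v]_1=0$. By induction, the change is dynamically discernible, and $\nu=N-1$.
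\end{example}

\section{Discernibility modulo synchronization for directed graphs}\label{sec.mas}

Consider $N$ agents
\[
x_i(t+1)=Ax_i(t)+B\sum_{j\ne i}w_{ij}\big(x_j(t)-x_i(t)\big),
\]
where $A,B\in\R^{n\times n}$ are arbitrary. Before and after the change, the MAS is described by
\begin{equation}\label{eq.mas}
x(t+1)=\Phi x(t),\qquad \bar x(t+1)=\bar\Phi\bar x(t),
\end{equation}
with $\Phi:=I_N\otimes A-\cL\otimes B$ and $\bar\Phi:=I_N\otimes A-\bL\otimes B$. For $t\in\Z_+\cup\{\infty\}$, let $\cI_t$ be the set of states $x$ such that $\Phi^kx=\bar\Phi^kx$ for all integers $0\le k\le t$. By \eqref{eq.diff},
\begin{equation}\label{eq.It}
\cI_t=X_t(\Phi,\Delta\otimes B).
\end{equation}
By the power series of the exponential, $\cI_\infty$ is also the indiscernible subspace of the continuous-time systems $\dot x=\Phi x$ and $\dot x=\bar\Phi x$.

\begin{definition}[\cite{FV}]
The systems \eqref{eq.mas} are \emph{discernible modulo synchronization} if $\cI_\infty=\spn(\one_N)\otimes\R^n$.
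\end{definition}

\subsection{The indices of the agents}

Set
\[
P:=A-sB,\qquad \chi(z,s):=\det(zI_n-P).
\]
Regard $\chi$ as a polynomial in $s$. Let $f\in\R[z]$ be the monic greatest common divisor of its coefficients, and let $d:=\deg f$. A number $\mu\in\C$ is a root of $f$ if and only if $\mu\in\sigma(A-\lambda B)$ for all $\lambda\in\C$. So the roots of $f$ are the network-invariant modes of \cite{XR}.

For $p\in\R[s]^n$, $t\in\Z_+\cup\{\infty\}$ and $k\ge1$, define
\[
\delta_t(p):=\sup_{0\le h\le t}\deg (P^hp),\qquad \cU_{k,t}:=\{p\in\R[s]^n:\ \delta_t(p)<k\}.
\]
Finally, set $n_t:=n$ for finite $t$, and $n_\infty:=d$.

\begin{lemma}\label{lem.basis}
For each $t\in\Z_+\cup\{\infty\}$ there exist integers $0\le\eps_1(t)\le\dots\le\eps_{n_t}(t)$ and vectors $p_{1,t},\dots,p_{n_t,t}\in\R[s]^n$ such that, for every $k\ge1$, the vectors
\[
s^ap_{i,t},\qquad i\in[1,n_t],\quad 0\le a<k-\eps_i(t),
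\]
are a basis of the real vector space $\cU_{k,t}$.
\end{lemma}
\begin{proof}
Let $t$ be finite. The vectors $\col(p,Pp,\dots,P^tp)$, $p\in\R[s]^n$, form an $\R[s]$-module of rank $n$, and the degree of such a vector is $\delta_t(p)$. Take a basis of this module as in Lemma~\ref{lem.forney}, ordered by degree. Let $p_{i,t}$ be the first blocks of its elements and $\eps_i(t)$ their degrees. Every $p$ can be written uniquely as $\sum_i a_ip_{i,t}$ with $a_i\in\R[s]$, and $\delta_t(p)=\max_i(\deg a_i+\eps_i(t))$. The claim follows.

Now let $t=\infty$, and write $\chi=f\chi_0$. By the definition of $f$, the polynomial $\chi_0(\mu,\cdot)$ is nonzero for every $\mu\in\C$. Hence $\chi_0$ is coprime, in $\R(s)[z]$, with every nonzero $\varphi\in\R[z]$. The primary decomposition gives
\[
\R(s)^n=\ker f(P)\oplus\ker\chi_0(P,s),
\]
where the first summand has dimension $d$, and every such $\varphi(P)$ is invertible on the second summand. In particular, the module $\mathcal K:=\ker f(P)\cap\R[s]^n$ has rank $d$.

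If $\delta_\infty(p)<\infty$, the vectors $P^hp$ span a finite-dimensional real space. Then $\varphi(P)p=0$ for some nonzero $\varphi\in\R[z]$, so $p\in\mathcal K$. Conversely, if $p\in\mathcal K$, every $P^hp$ is a real linear combination of $p,\dots,P^{d-1}p$, so $\delta_\infty(p)=\delta_n(p)<\infty$. It remains to repeat the first argument for the module $\{\col(p,Pp,\dots,P^np):p\in\mathcal K\}$.
\end{proof}

The integers $\eps_i(t)$ depend only on $(A,B)$ and $t$, because they are determined by
\begin{equation}\label{eq.dimU}
\dim\cU_{k,t}=\sum_{i=1}^{n_t}\big(k-\eps_i(t)\big)_+,\qquad k\ge1 .
\end{equation}
Also, $\eps_1(t)=\min_{p\ne0}\delta_t(p)$.

\begin{definition}
The \emph{indices of the agents} are $\eps_i:=\eps_i(\infty)$, $i\in[1,d]$. We set $\eps:=\eps_1$ if $d>0$, and $\eps:=\infty$ if $d=0$.
\end{definition}

The next result identifies $\eps$ with the smallest right Kronecker minimal index \cite{Ga} of the pencils $A-\mu I_n-sB$, $\mu\in\C$. We use the convention $\min\emptyset=\infty$.

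\begin{proposition}\label{prop.eps}
We have
\begin{equation}\label{eq.eps}
\eps=\min\big\{\deg p:\ 0\ne p\in\C[s]^n,\ (A-\mu I_n-sB)p=0\text{ for some }\mu\in\C\big\}.
\end{equation}
Moreover, $\eps=0$ if and only if $(A,B)$ is unobservable. If $\eps<\infty$, then $\eps\le\rank B\le n-1$.
\end{proposition}
\begin{proof}
By \eqref{eq.dimU}, $\eps<k$ if and only if $\cU_{k,\infty}\ne\{0\}$. This space is finite-dimensional and $P$-invariant. If it is nonzero, its complexification contains some $p\neq0$ with $Pp=\mu p$, and $\deg p<k$. Conversely, if $Pp=\mu p$ and $\deg p<k$, the real and imaginary parts of $p$ belong to $\cU_{k,\infty}$. This proves \eqref{eq.eps}. For $\deg p=0$, the equation in \eqref{eq.eps} reads $Ap=\mu p$, $Bp=0$, which is the PBH condition for unobservability.

Let $\eps<\infty$, and let $\mu$ be a root of $f$. The pencil $A-\mu I_n-sB$ has rank $r<n$ over $\C(s)$. By Cramer's rule, its kernel contains a nonzero vector whose nonzero entries are, up to sign, minors of order $r$. Every minor of the pencil has degree at most $\rank B$, so $\eps\le\rank B$. The leading coefficient of this vector lies in $\ker B$, so $B$ is singular.
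\end{proof}

\subsection{The indiscernible subspace}

We state the key lemma for a general pair $(F,S)$ and a general matrix $C$, since it will be needed in this form in Section~\ref{sec.out}. Let $(F,S)$, $\nu_j$, $v_j$ and $y_j$ be as in Lemma~\ref{lem.chain}, and set
\[
\Psi:=I_K\otimes A-F\otimes B,\qquad \Gamma_jp:=\sum_a (F^av_j)\otimes p^{(a)},\quad p\in\R[s]^n .
\]
Direct substitution gives
\begin{equation}\label{eq.inter}
\Psi\,\Gamma_jp=\Gamma_j(Pp)\qquad\text{for every }p\in\R[s]^n.
\end{equation}
By Lemma~\ref{lem.chain} iii), every $x\in\R^{Kn}$ has a unique representation
\begin{equation}\label{eq.rep}
x=x^0+\sum_{j=1}^m\Gamma_jq_j,\qquad x^0\in X^{no}(F,S)\otimes\R^n,\quad q_j\in\R[s]^n,\quad\deg q_j<\nu_j .
\end{equation}

\begin{lemma}\label{lem.key}
Let $\ker C\subseteq\ker B$ and $t\in\Z_+\cup\{\infty\}$. The state \eqref{eq.rep} belongs to $X_t(\Psi,S\otimes C)$ if and only if
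\begin{equation}\label{eq.key}
\deg(sCP^kq_j)<\nu_j\qquad\text{for all }j\in[1,m]\text{ and }0\le k<t .
\end{equation}
For $C=B$, this is equivalent to $q_j\in\cU_{\nu_j,t}$ for all $j\in[1,m]$.
\end{lemma}
\begin{proof}
The subspace $X^{no}(F,S)\otimes\R^n$ is $\Psi$-invariant and lies in $\ker(S\otimes C)$. So, by \eqref{eq.inter},
\[
(S\otimes C)\Psi^kx=\sum_{j=1}^m(S\otimes C)\,\Gamma_j(P^kq_j).
\]
For $k\ge0$, consider the following statements.
\begin{itemize}
\item[$(a_k)$] $(S\otimes C)\Psi^kx=0$.
\item[$(b_k)$] $\deg(sCP^kq_j)<\nu_j$ for all $j$.
\item[$(c_k)$] $\deg(P^kq_j)<\nu_j$ for all $j$.
\end{itemize}
Statement $(c_0)$ holds by \eqref{eq.rep}. Assume $(c_k)$, and let $\gamma_j\in\R^n$ be the coefficient of $s^{\nu_j-1}$ in $P^kq_j$. By Lemma~\ref{lem.chain} i),
\[
(S\otimes C)\Psi^kx=\sum_{j=1}^m y_j\otimes C\gamma_j .
\]
The $y_j$ are linearly independent. Hence $(a_k)$ holds if and only if $C\gamma_j=0$ for all $j$, which is $(b_k)$. On the other hand, $P^{k+1}q_j$ has degree at most $\nu_j$, and its coefficient of $s^{\nu_j}$ is $-B\gamma_j$. Hence $(c_{k+1})$ holds if and only if $B\gamma_j=0$ for all $j$.

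Thus, under $(c_k)$, we have $(a_k)\Leftrightarrow(b_k)\Rightarrow(c_{k+1})$, and the last implication is an equivalence if $C=B$. Both claims follow by induction on $k$.
\end{proof}

In the rest of this section and in Section~\ref{sec.time}, the maps $\Gamma_j$ refer to $(F,S)=(\cL,\Delta)$.

\begin{theorem}\label{thm.dim}
For every topology change $\cL\to\bL$, every pair $(A,B)$ and every $t\in\Z_+\cup\{\infty\}$, the vectors
\[
\Gamma_j(s^ap_{i,t}),\qquad j\in[1,m],\quad i\in[1,n_t],\quad 0\le a<\nu_j-\eps_i(t),
\]
are a basis of a complement of $\cN\otimes\R^n$ in $\cI_t$. In particular,
\begin{equation}\label{eq.dim}
\dim\cI_t=n\dim\cN+\sum_{i=1}^{n_t}\sum_{j=1}^m\big(\nu_j-\eps_i(t)\big)_+ .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq.It}, Lemma~\ref{lem.key} with $C=B$, and the uniqueness of \eqref{eq.rep},
\[
\cI_t=(\cN\otimes\R^n)\oplus\Gamma_1\cU_{\nu_1,t}\oplus\dots\oplus\Gamma_m\cU_{\nu_m,t},
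\]
and $\Gamma_j$ is injective on $\cU_{\nu_j,t}$. Now apply Lemma~\ref{lem.basis}.
\end{proof}

We can now prove the main result. Let $Z_k\in\R^{k\times k}$ have ones on the first subdiagonal and zeros elsewhere.

\begin{theorem}\label{thm.main}
For every topology change $\cL\to\bL$ between directed graphs and every pair $(A,B)$, we have $\cI_\infty=\cN\otimes\R^n$ if and only if $\nu\le\eps$. Moreover, the following statements are equivalent.
\begin{itemize}
\item[i)] The systems \eqref{eq.mas} are discernible modulo synchronization.
\item[ii)] The change is dynamically discernible, and $\nu\le\eps$.
\item[iii)] The change is dynamically discernible, and the pair $\big(I_\nu\otimes A-Z_\nu\otimes B,\ \e_\nu^\top\otimes B\big)$ is observable.
\end{itemize}
\end{theorem}
\begin{proof}
For $t=\infty$, the double sum in \eqref{eq.dim} vanishes if and only if $d=0$ or $\nu_1\le\eps_1$. This proves the first claim.

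i) $\Leftrightarrow$ ii) We have $\cI_\infty\supseteq\cN\otimes\R^n\supseteq\spn(\one_N)\otimes\R^n$, and i) means that both inclusions are equalities.

ii) $\Leftrightarrow$ iii) By the PBH test, the pair in iii) is unobservable if and only if there exist $\mu\in\C$ and vectors $p^{(0)},\dots,p^{(\nu-1)}\in\C^n$, not all zero, such that
\[
(A-\mu I_n)p^{(0)}=0,\qquad (A-\mu I_n)p^{(a)}=Bp^{(a-1)}\ \ (1\le a<\nu),\qquad Bp^{(\nu-1)}=0 .
\]
These equations say that $(A-\mu I_n-sB)p=0$ for $p=\sum_ap^{(a)}s^a$. By \eqref{eq.eps}, they have a nonzero solution if and only if $\eps<\nu$.
\end{proof}

\begin{corollary}\label{cor.free}
For a pair $(A,B)$, the following statements are equivalent.
\begin{itemize}
\item[i)] There are no network-invariant modes.
\item[ii)] $\cI_\infty=\cN\otimes\R^n$ for every topology change between directed graphs of any size.
\item[iii)] For every dynamically discernible change between undirected connected graphs of any size, the systems \eqref{eq.mas} are discernible modulo synchronization.
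\end{itemize}
\end{corollary}
\begin{proof}
Statement i) means $\eps=\infty$, so it implies ii) by Theorem~\ref{thm.main}. Clearly ii) implies iii). If $\eps<\infty$, Example~\ref{ex.path}(b) with $N=\eps+2$ has $\nu>\eps$, and iii) fails.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem 21]{FV} requires that every $\mu$ belonging to $\sigma(A-\lambda B)$ for all the nonzero eigenvalues $\lambda$ of $\cL$ lies outside $\sigma(A-\lambda'B)$ for some real $\lambda'$. A network-invariant mode violates it. If there is no such mode, $\chi(\mu,\cdot)$ is a nonzero polynomial for each $\mu$, and the hypothesis holds. So it is equivalent to $\eps=\infty$, and that theorem is the undirected, $\eps=\infty$ case of Theorem~\ref{thm.main}. The same is true of the result for nonsingular $B$ in \cite[Proposition 20]{FV}, by Proposition~\ref{prop.eps}. The necessity of the observability of $(A,B)$, noted in \cite{Hao23,FV}, is the inequality $\eps\ge1$.
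\end{remark}

\begin{example}\label{ex.agent}
Let $n\ge2$, $A=Z_n^\top$ and $B=\diag(I_{n-1},0)$. Then $\chi=z(z+s)^{n-1}$, so $d=1$ and $0$ is the only network-invariant mode. The kernel of $A-sB$ is spanned by $\col(1,s,\dots,s^{n-1})$. Hence $\eps=n-1=\rank B$, and the bounds in Proposition~\ref{prop.eps} are attained.

Take $n=3$ and the directed path of Example~\ref{ex.path}(a) with $N=7$. The Laplacian is not diagonalizable, and the spectral hypothesis of \cite{FV} fails. The choices $\mathcal R=\{1,3,5\}$ and $\mathcal R=\{1,2,5\}$ both give dynamically discernible changes of three edges. The first has indices $(2,2,2)$, so the systems are discernible modulo synchronization. The second has indices $(3,2,1)$, so $\dim\cI_\infty=3+1$. The additional direction is
\[
x_1=x_2=\col(1,0,0),\quad x_3=\col(1,0,-1),\quad x_4=\col(1,1,1),\quad x_5=x_6=x_7=0,
\]
for which $\Phi x=\bar\Phi x=0$.
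\end{example}

\subsection{Single edges and other localized changes}

\begin{corollary}\label{cor.edge}
Let the change $\cL\to\bL$ be dynamically discernible and affect a single directed or undirected edge. Then
\[
\dim\cI_\infty=n+\sum_{i=1}^d(N-1-\eps_i)_+ ,
\]
and the systems \eqref{eq.mas} are discernible modulo synchronization if and only if $N\le\eps+1$. If $N\ge\min\{n+1,\rank B+2\}$, this happens if and only if there are no network-invariant modes.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop.nu}, $m=1$ and $\nu=N-1$. Apply Theorems~\ref{thm.dim} and~\ref{thm.main}, and recall that a finite $\eps$ is at most $\min\{n-1,\rank B\}$.
\end{proof}

This removes from \cite[Proposition 24]{FV} the assumptions that the graph is undirected and that $N\ge n+2$. The threshold $n+1$ cannot be lowered, by Example~\ref{ex.agent} with $N=n$ and $\mathcal R=\{1\}$. In \cite[Example 3]{FV} one has $N=5$, $n=2$, $d=1$ and $\eps=1$, so the indiscernible subspace has dimension $5$. In the example of \cite{RX} one has $N=4$, $n=3$, $d=1$ and $\eps=0$, and the formula gives the dimension $6$ found there.

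\begin{corollary}\label{cor.local}
Suppose that a network-invariant mode exists and that the systems \eqref{eq.mas} are discernible modulo synchronization. Then $\rank\Delta\ge(N-1)/\eps$. Moreover, from every node the nominal graph contains a directed path with at most $\eps-1$ edges to an endpoint of a modified edge.
\end{corollary}
\begin{proof}
Combine $\nu\le\eps$ with Proposition~\ref{prop.nu}.
\end{proof}

The rank bound is a counterpart of the bound on the number of actuated agents in \cite[Lemma 5]{XR}, which assumes diagonalizability.

\section{The time needed to discern a topology change}\label{sec.time}

For the discrete-time systems \eqref{eq.mas}, define the \emph{detection time}
\[
\tau:=\min\{t\in\Z_+:\ \cI_t=\cN\otimes\R^n\}.
\]
For a dynamically discernible change, $\tau$ is the least number of steps within which the two trajectories separate from every common non-synchronized initial state.

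The polynomial $\chi$ is monic in $z$, so its irreducible factors in $\R[z,s]$ can be taken monic in $z$. Set
\begin{equation}\label{eq.rho}
\rho:=\min\Big\{\frac{\deg_s g}{\deg_z g}:\ g\text{ is an irreducible factor of }\chi\Big\}.
\end{equation}
By Gauss's lemma, every monic divisor $g$ of $\chi$ in $\R(s)[z]$ is a product of these factors. The total degree and the $z$-degree are additive under multiplication, the former is at least the latter, and both equal $n$ for $\chi$. Therefore every such $g$ satisfies
\begin{equation}\label{eq.div}
g\in\R[z,s],\qquad \text{the total degree of $g$ is }\deg_zg,\qquad \deg_sg\ge\rho\deg_zg .
\end{equation}
We have $\rho=0$ if and only if some irreducible factor does not depend on $s$, that is, if and only if $d>0$. Otherwise $1/n\le\rho\le1$.

\begin{theorem}\label{thm.time}
For every topology change and every pair $(A,B)$,
\begin{equation}\label{eq.tau}
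\tau=\min\{t\in\Z_+:\ \eps_1(t)\ge\nu\}.
\end{equation}
If $B$ is nonsingular, then $\tau=\nu$. If there are no network-invariant modes, then
\begin{equation}\label{eq.taub}
\frac{\nu-n+1}{\rho}\ \le\ \tau\ \le\ \Big\lfloor\frac{\nu-1}{\rho}\Big\rfloor+n ,
\end{equation}
and in particular $|\tau-\nu/\rho|\le n(n-1)$.
\end{theorem}
\begin{proof}
Identity \eqref{eq.tau} follows from \eqref{eq.dim}. If $B$ is nonsingular, then $\delta_t(p)=\deg p+t$ for $p\ne0$, so $\eps_1(t)=t$ and $\tau=\nu$.

Lemmas~\ref{lem.low} and~\ref{lem.up} in the Appendix give
\[
\rho(t-n+1)\le\eps_1(t)\le\rho t+n-1,\qquad t\in\Z_+ .
\]
Let $\rho>0$. For $t=\lfloor(\nu-1)/\rho\rfloor+n$, the left-hand side exceeds $\nu-1$, so the integer $\eps_1(t)$ is at least $\nu$. This proves the upper bound in \eqref{eq.taub}. The lower bound follows from $\nu\le\eps_1(\tau)\le\rho\tau+n-1$. The last claim follows from $1\le1/\rho\le n$.
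\end{proof}

Thus the network affects $\tau$ only through $\nu$. For agents without network-invariant modes, a dynamically discernible single-edge change takes $(N-1)/\rho$ steps to detect in the worst case, up to an error of at most $n(n-1)$.

\begin{example}
The rate $\rho$ is not determined by $n$ and $\rank B$. Consider
\[
P=\begin{bmatrix}0&1&0\\0&0&-s\\s&0&0\end{bmatrix}
\qquad\text{and}\qquad
P=\begin{bmatrix}-s&0&0\\0&0&1\\0&-s&0\end{bmatrix}.
\]
In both cases $n=3$, $\rank B=2$ and $d=0$. In the first case $\chi=z^3+s^2$ is irreducible, so $\tau=\frac32\nu+O(1)$. In the second case $\chi=(z+s)(z^2+s)$, so $\tau=2\nu+O(1)$.
\end{example}

\section{Discernibility under partial measurements}\label{sec.out}

Suppose now that only $Mx(t)$ is measured, where $M=S\otimes C$. The matrix $S\ne0$ selects or combines agents, and $C$ describes their common sensor. We assume that $\ker C\subseteq\ker B$. This includes the case $C=I_n$, in which the full states of some agents are measured.

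Following \cite{BT}, a pair $(x,\bar x)$ is \emph{$M$-indiscernible} if $M\Phi^kx=M\bar\Phi^k\bar x$ for all $k\in\Z_+$.

\begin{definition}
The systems \eqref{eq.mas} are \emph{$M$-discernible modulo synchronization} if every $M$-indiscernible pair satisfies $x=\bar x\in\spn(\one_N)\otimes\R^n$.
\end{definition}

Set $\tilde F:=\diag(\cL,\bL)$ and $\tilde S:=[\,S\ \ {-S}\,]$. Let $\tilde\cN:=X^{no}(\tilde F,\tilde S)$, which contains $\one_{2N}$, and let $\tilde\nu$ be the largest observability index of $(\tilde F,\tilde S)$. These objects depend only on the two Laplacians and on $S$. For the agents, set
\[
\eps_C:=\min\big\{\deg\col(p,sCp):\ 0\ne p\in\C[s]^n,\ (A-\mu I_n-sB)p=0\text{ for some }\mu\in\C\big\}.
\]
By \eqref{eq.eps}, $\eps\le\eps_C\le\eps+1$. In particular, $\eps_C=\infty$ if there are no network-invariant modes.

\begin{theorem}\label{thm.out}
Let $M=S\otimes C$, with $S\ne0$ and $\ker C\subseteq\ker B$. The vectors $\col(x,\bar x)$ corresponding to $M$-indiscernible pairs form the subspace $\tilde\cN\otimes\R^n$ if and only if $\tilde\nu\le\eps_C$. Consequently, the systems \eqref{eq.mas} are $M$-discernible modulo synchronization if and only if
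\[
\tilde\cN=\spn(\one_{2N})\qquad\text{and}\qquad\tilde\nu\le\eps_C .
\]
\end{theorem}
\begin{proof}
The vectors in question form the subspace $X^{no}(I_{2N}\otimes A-\tilde F\otimes B,\ \tilde S\otimes C)$. Define
\[
\mathcal V_k:=\{q\in\R[s]^n:\ \deg q<k,\ \deg(sCP^hq)<k\text{ for all }h\in\Z_+\}.
\]
These spaces increase with $k$. So, by Lemma~\ref{lem.key}, the unobservable subspace contains $\tilde\cN\otimes\R^n$, with equality if and only if $\mathcal V_{\tilde\nu}=\{0\}$.

If $q\in\mathcal V_k$, its coefficient of $s^{k-1}$ lies in $\ker C\subseteq\ker B$, so $\deg(Pq)<k$. Hence $\mathcal V_k$ is finite-dimensional and $P$-invariant. If it is nonzero, its complexification contains an eigenvector $p$ of $P$, and $\deg\col(p,sCp)<k$. Conversely, the real and imaginary parts of any such eigenvector belong to $\mathcal V_k$. Therefore $\mathcal V_k=\{0\}$ if and only if $k\le\eps_C$. This proves the first claim. The second follows from $\tilde\cN\supseteq\spn(\one_{2N})$.
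\end{proof}

\begin{remark}
The proof does not use the structure of $(\tilde F,\tilde S)$. For any real pair $(F,S)$, it shows that if $\ker C\subseteq\ker B$, then $(I\otimes A-F\otimes B,\ S\otimes C)$ is observable if and only if $(F,S)$ is observable with largest index at most $\eps_C$. By transposition, this gives an exact controllability test for the network model of \cite{XR}, with no diagonalizability assumption.
\end{remark}

\section{Conclusions}\label{sec.concl}

For networks of identical LTI agents with a common coupling matrix, we have shown that discernibility modulo synchronization amounts to dynamical discernibility together with the inequality $\nu\le\eps$. No assumption on the directed graphs or on the pair $(A,B)$ is needed, and the Jordan structure of the Laplacian plays no role. The indices of the change and of the agents also determine the dimension of the indiscernible subspace on each horizon, and hence the worst-case detection time.

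All the results concern noise-free trajectories, and a quantitative version for noisy data remains to be developed. The criterion for partial measurements requires $M=S\otimes C$ with $\ker C\subseteq\ker B$. Other sensors and heterogeneous agents are not covered by Lemma~\ref{lem.key}, and are natural subjects for further work.

\appendix
\section{Appendix}

The first lemma is the existence of column-reduced bases with the predictable degree property \cite{Fo}.

\begin{lemma}\label{lem.forney}
Every submodule of rank $r$ of $\R[s]^K$ has a basis $b_1,\dots,b_r$ such that
\[
\deg\sum_ia_ib_i=\max_i(\deg a_i+\deg b_i)\qquad\text{for all }a_1,\dots,a_r\in\R[s].
\]
\end{lemma}
\begin{proof}
The submodule is free. Choose a basis that minimizes $\sum_i\deg b_i$. Suppose that the leading coefficient vectors satisfy a nontrivial linear relation. Then a vector of largest degree among those involved can have its degree lowered by adding monomial multiples of the others, which contradicts minimality. So the leading coefficient vectors are linearly independent, and the identity follows.
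\end{proof}

The next two lemmas estimate $\eps_1(t)$ in terms of the number $\rho$ in \eqref{eq.rho}. The first uses the correspondence between the maximal minors of dual bases, as in \cite{Fo}.

\begin{lemma}\label{lem.low}
For every nonzero $p\in\R[s]^n$ and every $t\in\Z_+$, we have $\delta_t(p)\ge\rho(t-n+1)$.
\end{lemma}
\begin{proof}
We may assume $t\ge n$, since otherwise the right-hand side is nonpositive. Let $g$ be the monic polynomial of least degree in $\R(s)[z]$ such that $g(P,s)p=0$. It divides $\chi$, so \eqref{eq.div} applies. Put $\kappa:=\deg_zg\in[1,n]$ and $\ell:=\deg_sg\ge\rho\kappa$.

The first $\kappa$ columns of $[\,p\ \ Pp\ \cdots\ P^tp\,]$ are linearly independent over $\R(s)$. Hence we can select $\kappa$ rows that form a matrix $R=[\,R_1\ \ R_2\,]$, with $R_1$ square and $\det R_1\ne0$.

Let $T$ be the $(t+1)\times(t+1-\kappa)$ polynomial matrix whose columns are the coefficient vectors of $g,zg,\dots,z^{t-\kappa}g$ with respect to $1,z,\dots,z^t$. Then $RT=0$. Write $T=\col(T_1,T_2)$, where $T_1$ has $\kappa$ rows. Since $g$ is monic, $T_2$ is triangular with unit diagonal. With $Q:=T_1T_2^{-1}$ we obtain
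\[
R=R_1\,[\,I\ \ {-Q}\,],\qquad T=\begin{bmatrix}Q\\ I\end{bmatrix}T_2 .
\]
Up to sign, the maximal minors of both $[\,I\ \ {-Q}\,]$ and $\col(Q,I)$ are the minors of $Q$ of all orders, including the empty minor $1$. So every maximal minor of $T$, multiplied by $\pm\det R_1$, is a maximal minor of $R$.

The coefficient of $s^\ell$ in $T$ represents multiplication by a nonzero polynomial in $z$, and thus has full column rank. Hence $T$ has a maximal minor of degree $\ell(t+1-\kappa)$. As $\det R_1$ is a nonzero polynomial, $R$ has a maximal minor of at least that degree. The entries of $R$ have degree at most $\delta_t(p)$, so
\[
\kappa\,\delta_t(p)\ge\ell(t+1-\kappa)\ge\rho\kappa(t+1-n). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem.up}
For every $t\in\Z_+$ there is a nonzero $p\in\R[s]^n$ with $\delta_t(p)\le\rho t+n-1$.
\end{lemma}
\begin{proof}
Let $g=\sum_{i=0}^\kappa g_i(s)z^i$, with $g_\kappa=1$, attain the minimum in \eqref{eq.rho}, and put $\ell:=\deg_sg=\rho\kappa$. By Gauss's lemma, $g$ is irreducible in $\R(s)[z]$. So the minimal polynomial of $P$ over $\R(s)$ has the form $gh$, with $h(P,s)\ne0$. By \eqref{eq.div}, $h$ is a polynomial of total degree at most $n-\kappa$. Let $u$ be a nonzero column of $h(P,s)$. Then $\deg u\le n-\kappa$ and $g(P,s)u=0$. Since $g$ is irreducible, $u,Pu,\dots,P^{\kappa-1}u$ are linearly independent over $\R(s)$.

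Define
\[
u_a:=\sum_{i=a+1}^\kappa g_iP^{\,i-a-1}u,\qquad a\in[-1,\kappa-1].
\]
Then $u_{-1}=0$, $u_{\kappa-1}=u$, and $Pu_a=u_{a-1}-g_au$ for $a\ge0$. The vectors $u_0,\dots,u_{\kappa-1}$ are linearly independent over $\R(s)$, being triangular combinations of the $P^iu$ with unit diagonal. They have degree at most $n-1$, because $\deg g_i\le\kappa-i$ by \eqref{eq.div}.

Put $D:=\lfloor\rho t\rfloor$. We look for $\xi_0,\dots,\xi_{t+\kappa-1}\in\R[s]$, of degree at most $D$, such that
\begin{equation}\label{eq.rec}
\sum_{i=0}^\kappa g_i\,\xi_{k+i}=0,\qquad 0\le k<t .
\end{equation}
This is a homogeneous real linear system with $(t+\kappa)(D+1)$ unknowns and at most $t(D+1+\ell)$ equations. Since $\kappa(D+1)>\kappa\rho t=\ell t$, it has a nonzero solution. As $g_\kappa=1$, the polynomials $\xi_0,\dots,\xi_{\kappa-1}$ of this solution are not all zero.

Set $\pi_k:=\sum_{a=0}^{\kappa-1}\xi_{k+a}u_a$ for $k\in[0,t]$. Then $\pi_0\ne0$ and $\deg\pi_k\le D+n-1$. For $k<t$, equation \eqref{eq.rec} gives
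\[
P\pi_k=\sum_{a=1}^{\kappa-1}\xi_{k+a}u_{a-1}-\Big(\sum_{a=0}^{\kappa-1}g_a\xi_{k+a}\Big)u
=\sum_{a=0}^{\kappa-2}\xi_{k+1+a}u_a+\xi_{k+\kappa}u_{\kappa-1}=\pi_{k+1}.
\]
Hence $p:=\pi_0$ satisfies $\delta_t(p)\le D+n-1\le\rho t+n-1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BT} G. Battistelli and P. Tesi. Detecting topology variations in networks of linear dynamical systems. \emph{IEEE Trans. Control Netw. Syst.}, 5(3):1287--1299, 2018.
\bibitem{Br} P. Brunovsk\'y. A classification of linear controllable systems. \emph{Kybernetika}, 6(3):173--188, 1970.
\bibitem{Fan} Z. Fan, X. Wu, B. Mao, and J. L\"u. Output discernibility of topological variations in linear dynamical networks. \emph{IEEE Trans. Automat. Control}, 69:5524--5530, 2024.
\bibitem{FV} G. Fattore and M. E. Valcher. On the discernibility of topology changes in networked LTI systems. arXiv:2610.33304, 2026.
\bibitem{Fo} G. D. Forney, Jr. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control}, 13(3):493--520, 1975.
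\bibitem{FH} P. A. Fuhrmann and U. Helmke. Reachability, observability and strict equivalence of networks of linear systems. \emph{Math. Control Signals Systems}, 25:437--471, 2013.
\bibitem{Ga} F. R. Gantmacher. \emph{The Theory of Matrices}, Vol.~2. Chelsea, 1959.
\bibitem{Hao23} Y. Hao, Q. Wang, Z. Duan, and G. Chen. Discernibility of topological variations for networked LTI systems. \emph{IEEE Trans. Automat. Control}, 68(1):377--384, 2023.
\bibitem{Hao24} Y. Hao, Q. Wang, Z. Duan, and G. Chen. Discernibility of topological variations for networked LTI systems based on observed output trajectories. \emph{Automatica}, 163, 2024.
\bibitem{PTT} D. Patil, P. Tesi, and S. Trenn. Indiscernible topological variations in DAE networks. \emph{Automatica}, 101:280--289, 2019.
\bibitem{RX} S. Roy and M. Xue. Comment on `Detecting topology variations in networks of linear dynamical systems'. arXiv:1810.02450, 2018.
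\bibitem{TT} J. Trumpf and H. L. Trentelman. Controllability and stabilizability of networks of linear systems. \emph{IEEE Trans. Automat. Control}, 64(8):3391--3398, 2019.
\bibitem{XR} M. Xue and S. Roy. Modal barriers to controllability in networks with linearly-coupled homogeneous subsystems. arXiv:1805.01995, 2018.
\end{thebibliography}

\end{document}
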